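# Completing the lower bounds on the eigenvalues of saddle point matrices with Horn's inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound of Rusten and Winther on the positive eigenvalues of a saddle point matrix has been refined by Ruiz, Sartenaer, and Tannier through principal angles, and by Bradley and Greif through augmentation. These bounds follow from an inequality $A+\rho BB^T\succeq\alpha I$ between the blocks, with $\alpha,\rho\ge0$ and $\alpha\rho<1$. We determine everything that such an inequality implies about the spectrum, for a real $n\times m$ constraint matrix $B$ of rank $m<n$ with $\|B\|\le1$. The eigenvalues fall into three groups. After an explicit logarithmic change of variable, a list avoiding two exceptional values is a possible spectrum if and only if its three groups satisfy Horn's inequalities. The other spectra are limits of these. Orthonormal constraints add $m$ interlacing conditions. We deduce closed-form lower bounds on the small positive eigenvalues in terms of the negative and the large ones, and we construct matrices in the same class that attain them.

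**Key words.** saddle point matrices, eigenvalue bounds, inverse eigenvalue problem, Horn inequalities

## 1. Introduction

We study the real symmetric saddle point matrix

$$
\mathcal A=\begin{bmatrix}A&B\\B^T&0\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ has rank $m$, with $1\le m<n$. We set $k=n-m$ and scale $\mathcal A$ so that $\|B\|\le1$ in the 2-norm.

When $A$ is positive definite with smallest eigenvalue $\mu$, Rusten and Winther [15] bound the positive eigenvalues of $\mathcal A$ from below by $\mu$, and the negative ones by $(\mu-\sqrt{\mu^2+4})/2$. Ruiz, Sartenaer, and Tannier [14] showed that the interaction between the blocks can lift the positive eigenvalues well above $\mu$. For $B^TB=I$ and $\|A\|=1$, and under some restrictions on the dimensions, their bound is

$$
b_{\inf}=\min\left(\frac\gamma2,\ \frac{\mu+\frac45c^2\gamma}{1+\frac45c^2}\right).\tag{1.2}
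$$

Here $c$ is the smallest cosine of the principal angles between $\mathrm{Im}(B)$ and the invariant subspace of the eigenvalues of $A$ below a cut-off $\gamma\le1$. They ask about extensions to a semidefinite or unscaled $A$ and to constraints that are not orthonormal.

Bradley and Greif [1] treat semidefinite blocks. They prove the lower bound $\min(\lambda_{\min}(A+\rho BB^T),1/\rho)$ and estimate it through angles. Bounds based on the smallest eigenvalue of $A$ on $\mathrm{Ker}(B^T)$ are given in [7, 13]. All these results locate the endpoints of inclusion intervals.

Our standing assumption is

$$
A+\rho BB^T\succeq\alpha I,\qquad \alpha\ge0,\quad\rho\ge0,\quad\alpha\rho<1.\tag{1.3}
$$

With $\rho=0$ this is the assumption behind the two lower bounds of [15]. We shall see that the assumptions of [14] imply (1.3) with $\alpha\ge b_{\inf}$.

Inclusion intervals do not exhaust the consequences of (1.3). Consider the $3\times3$ example of [14], with its small eigenvalue set to zero:

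$$
\begin{bmatrix}0&0&c\\0&1&s\\c&s&0\end{bmatrix},\qquad c^2+s^2=1,\quad 0<c<1 .
$$

Its characteristic polynomial $t^3-t^2-t+c^2$ takes the same value at $1$ and at $-1$. Its eigenvalues $\nu<0<\lambda_1<\lambda_2$ therefore satisfy

$$
\frac{1+\lambda_1}{1-\lambda_1}=\frac{1-\nu}{1+\nu}\cdot\frac{\lambda_2-1}{\lambda_2+1}.
$$

The right-hand side would equal $1$ if $|\nu|\lambda_2=1$. Thus the distance from $\lambda_1$ to zero is determined by the failure of the other two eigenvalues to pair up.

The purpose of this paper is to find all relations of this kind, in all dimensions. We show that the spectra allowed by (1.3) are described, after a change of variable, by Horn's inequalities for sums of symmetric matrices. The change of variable is singular at two points, and spectra containing one of them are obtained as limits. The description yields the best possible lower bound on the smallest positive eigenvalue in terms of $\alpha$, $\rho$, and the outer eigenvalues. Necessity applies to all the matrices of [14]. Sufficiency and optimality refer to the class (1.3), with or without $B^TB=I$, in which neither $\|A\|$ nor the cosines are prescribed.

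We use the solution of Horn's problem [10, 12] and its majorized form [4, 6]. The idea of locating the boundary of a set of spectra at reducible matrices goes back to Horn [8]. A nonlinear problem that reduces to Horn's by taking logarithms was solved by Klyachko [11], and Speyer's reading of it through plane curves [16] suggested our approach.

Section 2 introduces the change of variable and relates (1.3) to the cosines. Section 3 proves the characterization, which is stated as Theorem 3.6. Section 4 derives the optimal lower bounds. Two limiting arguments are given in the appendices.

## 2. Interaction between the parts of the spectrum

Fix $\alpha$ and $\rho$. Let $\mathcal C$ be the class of matrices (1.1) satisfying (1.3), with $B$ of rank $m$ and $\|B\|\le1$. Let $\mathcal C_o$ be the subclass where $B^TB=I$.

### 2.1. Three groups of eigenvalues

Define $r>0$ by

$$
q(t)=t^2-(\alpha-\rho)t-1=(t-r)(t+1/r).
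$$

Since $q(\alpha)=\alpha\rho-1<0$, we have $\alpha<r$.

Let $\mathcal A_0\preceq\mathcal A$ be obtained by replacing $A$ with $\alpha I-\rho BB^T$. Its eigenvalues are $\alpha$, with multiplicity $k$, and the two roots of $\sigma^2q(t)+(1-\sigma^2)t(t-\alpha)$ for each singular value $\sigma$ of $B$. One root lies in $[-1/r,0)$ and the other in $(\alpha,r]$. Moreover, $\mathcal A$ is negative definite on $\{(-\epsilon Bv,v):v\in\mathbb R^m\}$ for small $\epsilon>0$. Hence the eigenvalues of $\mathcal A\in\mathcal C$ can be listed as

$$
-1/r\le\nu_1\le\dots\le\nu_m<0\le\alpha\le\lambda_1\le\dots\le\lambda_n.\tag{2.1}
$$

We call a list (2.1) *regular* if it contains neither $-1/r$ nor $r$, and we denote by $d$ the number of $\lambda_i$ below $r$. The three groups are the negative eigenvalues, these $d$ small eigenvalues, and the large eigenvalues above $r$.

The change of variable is

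$$
\phi(t)=\log\frac{1+rt}{|r-t|},\qquad t>-1/r,\quad t\neq r.
$$

It increases from $-\infty$ to $+\infty$ on $(-1/r,r)$ and decreases from $+\infty$ to $\log r$ on $(r,\infty)$. Also $\phi(-1/t)=-\phi(t)$ for $t>r$. The *coordinates* of a regular list are the nonincreasing sequences

$$
\begin{aligned}
x_i&=-\phi(\nu_i),&&1\le i\le m,\\
y_i&=\phi(\lambda_{d+i}),&&1\le i\le n-d,\\
z_i&=\phi(\lambda_{d+1-i})-\phi(\alpha),&&1\le i\le d.
\end{aligned}\tag{2.2}
$$

For larger indices we set $y_i=\log r$ and $z_i=0$.

To a set $\mathcal I=\{i_1<\dots<i_s\}$ associate the partition $\pi(\mathcal I)=(i_s-s,\dots,i_1-1)$. A *Horn triple* consists of nonempty sets $\mathcal I,\mathcal J,\mathcal K\subset\{1,\dots,m\}$ of equal size for which the Littlewood–Richardson coefficient $c^{\pi(\mathcal K)}_{\pi(\mathcal I)\pi(\mathcal J)}$ is positive. The conditions that will describe the spectra are

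$$
\sum_{i\in\mathcal K}x_i\le\sum_{i\in\mathcal I}y_i+\sum_{i\in\mathcal J}z_i\quad\text{for every Horn triple},\tag{2.3}
$$

together with, for orthonormal constraints,

$$
|\nu_i|\,\lambda_{k+i}\ge1,\qquad 1\le i\le m.\tag{2.4}
$$

### 2.2. A small illustration

Take $\alpha=\rho=0$, so that $r=1$, and let $n=4$, $m=2$. Suppose that four of the eigenvalues are $-0.9$, $-0.8$, $1.4$, and $1.5$, and that $0\le\lambda_1\le\lambda_2<1$. The bounds of [15] allow $\lambda_1=\lambda_2=0$.

Here $e^{x}=(19,9)$ and $e^{y}=(6,5)$, and (2.4) holds. With $\zeta_i=(1+\lambda_i)/(1-\lambda_i)$, the system (2.3) reduces to

$$
\zeta_1\ge\tfrac32,\qquad\zeta_2\ge\tfrac{19}6,\qquad\zeta_1\zeta_2\ge\tfrac{57}{10}.
$$

By Theorem 3.6 below, these are exactly the pairs that occur. In particular $\lambda_1\ge1/5$, and $(\lambda_1,\lambda_2)=(1/5,7/12)$ is attained with orthonormal constraints.

### 2.3. Bringing in the cosines

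**Lemma 2.1.** *Let $B^TB=I$, $A\succeq\mu I$, $0\le\mu<\gamma$, and $g=\gamma-\mu$. Suppose that $\|B^Tu\|\ge c\|u\|$, with $0\le c\le1$, on the invariant subspace $U$ of the eigenvalues of $A$ below $\gamma$. Then, for all $\rho\ge0$,*

$$
A+\rho BB^T\succeq\Big(\mu+\frac{g\rho c^2}{g+\rho}\Big)I.
$$

*If $\gamma\le1$, then (1.3) holds for some pair $(\alpha,\rho)$ with $\alpha\ge b_{\inf}$.*

*Proof.* Let a unit vector $u$ make angles $\theta_1$ with $U$ and $\theta_2$ with $\mathrm{Ker}(B^T)$. The triangle inequality gives $\theta_1+\theta_2\ge\arcsin c$, so $\sin\theta_1+\sin\theta_2\ge c$. By the Cauchy–Schwarz inequality,

$$
u^T(A+\rho BB^T)u-\mu\ge g\sin^2\theta_1+\rho\sin^2\theta_2\ge\frac{g\rho c^2}{g+\rho}.
$$

Write $b=b_{\inf}$. If $b\le\mu$, take $(\alpha,\rho)=(\mu,0)$. Otherwise $c>0$ and $\mu<b<\gamma$. Since $b(\gamma-b)\le1/4$, we have $(1+gb)(\gamma-b)<5g/4$, and (1.2) gives

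$$
b-\mu\le\tfrac45c^2(\gamma-b)<\frac{gc^2}{1+gb}.
$$

The last term is $g\rho c^2/(g+\rho)$ at $\rho=1/b$. We may thus take $\alpha=b$ and $\rho$ slightly below $1/b$. ∎

The bound (1.2) is therefore contained in the single inequality $\lambda_1\ge\alpha$ of (2.1). The inequalities (2.3) come in addition to it.

## 3. An exact description of the spectrum

We use the following known facts. All matrices are real symmetric, and eigenvalues are listed in nonincreasing order.

- **(F1)** Vectors $x,y,z\in\mathbb R^m$ are the spectra of matrices with $X=Y+Z$ if and only if (2.3) holds and $\sum x_i=\sum y_i+\sum z_i$ [10, 12]. See [5] for the real case.
- **(F2)** They are the spectra of matrices with $X\preceq Y+Z$ if and only if (2.3) holds [4, 6]. See [2, section 1] for the real case.
- **(F3)** Some matrix with spectrum $y\in\mathbb R^{m+e}$ has a leading $m\times m$ block with spectrum $y'$ if and only if $y_i\ge y_i'\ge y_{i+e}$ for $i\le m$ [3].
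- **(F4)** If $x_1\ge y_1\ge x_2\ge\dots\ge x_s\ge y_s$, then $\mathrm{diag}(y)+vv^T$ has spectrum $x$ for some real $v$. See [2, Lemma 2], together with (F1).

Until section 3.4 we work in $\mathcal C_o$. An orthogonal change of basis lets us fix $B=[I_m\ \ 0]^T$. We write

$$
\Delta=A+\rho BB^T-\alpha I\succeq0,\qquad\text{so that}\qquad\mathcal A=\mathcal A_0+\mathrm{diag}(\Delta,0).
$$

Now $\mathcal A_0$ has eigenvalues $-1/r,\alpha,r$ with multiplicities $m,k,m$. In particular $d\le k$.

We first show that, in the coordinates (2.2), the boundary of the set of spectra lies on finitely many hyperplanes. The whole set is then determined by its shape near one point, which we compute by perturbation.

### 3.1. Two spectral relations

**Lemma 3.1.** *Let $\mathcal A\in\mathcal C_o$ have a regular spectrum, and let $\operatorname{rank}\Delta\le m$. Then $d=k$ and*

$$
\sum_{i=1}^m x_i=\sum_{i=1}^m y_i+\sum_{i=1}^k z_i .
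$$

*Proof.* Since $\mathcal A-\mathcal A_0$ is positive semidefinite of rank at most $m$, we have $\lambda_k\le r\le\lambda_{k+1}$. Hence $d=k$.

Let $\Pi=I-BB^T$. For $t\in\{r,-1/r\}$, a Schur complement and $q(t)=0$ give

$$
\det(tI-\mathcal A)=t^m\det(tI-A-BB^T/t)=t^m\det\big((t-\alpha)\Pi-\Delta\big).
$$

The polynomial $s\mapsto\det(s\Pi-\Delta)$ has degree at most $k=\operatorname{rank}\Pi$. It vanishes to order at least $k$ at $0$, because $\dim\mathrm{Ker}(\Delta)\ge k$. It therefore equals $\omega s^k$, and $\omega\ne0$ by regularity.

Let $\theta_i$ run over all the eigenvalues of $\mathcal A$. Dividing the two determinants gives

$$
\prod_i\frac{\theta_i+1/r}{|r-\theta_i|}=r^{-2m}\Big(\frac{\alpha+1/r}{r-\alpha}\Big)^k .
$$

Multiplying by $r^{2m+k}$ and taking logarithms yields $\sum_i\phi(\theta_i)=k\phi(\alpha)$, which is the claim. ∎

The next lemma will be applied at the critical points of the map from matrices to spectra.

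**Lemma 3.2.** *Let $\mathcal A\in\mathcal C_o$ have a regular spectrum. Let $S\ne0$ be symmetric and commute with $\mathcal A$, and suppose that its leading $n\times n$ block $W$ satisfies $W\Delta=0$. Then $\mathcal A$ has a nonzero invariant subspace $E_1\times E_2\subset\mathbb R^n\times\mathbb R^m$ such that $\Delta E_1\subset E_1$ and $\dim\Delta E_1\le\dim E_2$.*

*Proof.* The matrix $R=Sq(\mathcal A)$ is symmetric and commutes with $S$ and $\mathcal A$. It is nonzero because $q(\mathcal A)$ is invertible. From $B^TB=I$ we get

$$
q(\mathcal A)\begin{bmatrix}0\\v\end{bmatrix}=\begin{bmatrix}ABv-(\alpha-\rho)Bv\\0\end{bmatrix}=\begin{bmatrix}\Delta Bv\\0\end{bmatrix}.
$$

Since $W\Delta=0$, the matrix $R$ maps $\{0\}\times\mathbb R^m$ into itself. Being symmetric, it is block diagonal.

The eigenspace of a nonzero eigenvalue of $R$ thus has the form $E_1\times E_2$. It is invariant under $\mathcal A$, so $AE_1\subset E_1$, $BE_2\subset E_1$, and $B^TE_1\subset E_2$. Hence $\Delta E_1\subset E_1$. The eigenspace is also invariant under $S$, which is injective on it. As $W\Delta=0$, the matrix $S$ maps $\Delta E_1\times\{0\}$ into $\{0\}\times E_2$. The inequality on dimensions follows. ∎

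The restriction of $\mathcal A$ to $E_1\times E_2$ is again a saddle point matrix with orthonormal constraints satisfying (1.3). Its block sizes are $n'=\dim E_1\ge m'=\dim E_2$, and its eigenvalues are among those of $\mathcal A$. There are three cases.

1. If $m'=0$, then $A=\alpha I$ on $E_1$, so $z_d=0$.
2. If $n'=m'$, then $E_1\subset\mathrm{Im}(B)$, so $A$ has an eigenvector in $\mathrm{Im}(B)$. It produces two eigenvalues of $\mathcal A$ with product $-1$. Hence $x_i=y_j$ for some $i,j$.
3. If $n'>m'\ge1$, Lemma 3.1 applies to the restriction and gives

$$
\sum_{i\in\mathcal K}x_i=\sum_{i\in\mathcal I}y_i+\sum_{i\in\mathcal J}z_i\quad\text{for some sets with }|\mathcal I|=|\mathcal K|,\ \mathcal J\ne\emptyset.\tag{3.1}
$$

### 3.2. Locating the boundary of the set of spectra

Fix $d\in\{0,\dots,k\}$ and put $e=k-d$. Let $\mathcal O$ be the cone of points $p=(x,y,z)\in\mathbb R^m\times\mathbb R^{m+e}\times\mathbb R^d$ with $x,y,z$ nonincreasing and $z\ge0$. The regular lists with this $d$ correspond homeomorphically to

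$$
\Omega=\{p\in\mathcal O:\ x_m>\log r,\ y_{m+e}>\log r\}.
$$

Let $\mathcal S\subset\Omega$ be the set of coordinates of matrices in $\mathcal C_o$. It is closed in $\Omega$, since symmetric matrices with bounded spectra form a bounded set.

We call *walls* the following finitely many hyperplanes:

- (a) those bounding $\mathcal O$;
- (b) the hyperplanes $x_i=y_j$;
- (c) the hyperplanes (3.1).

A *chamber* is a connected component of the complement of the walls in $\mathcal O$. Every wall contains $0$ and the vector $\mathbf 1$ with $x_i=y_i=1$ and $z=0$. Each chamber is therefore an open convex cone, invariant under translation by multiples of $\mathbf 1$.

**Lemma 3.3.** *We have $\mathcal S=\mathcal U\cap\Omega$, where $\mathcal U$ is the union of the closures of the chambers that meet $\mathcal S$.*

*Proof.* Write $\Delta=GG^T$ with $G\in\mathbb R^{n\times n}$. Where the spectrum is regular and simple, the eigenvalues $\theta_i$ are smooth functions of $G$. Let $u_i$ be corresponding unit eigenvectors.

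Suppose that the differential of $G\mapsto(\theta_i)$ is not onto. Then $\sum s_i\,\mathrm d\theta_i=0$ for some $s\ne0$. Let $W$ be the leading block of $S=\sum s_iu_iu_i^T$. Since

$$
\sum s_i\,\mathrm d\theta_i=\operatorname{tr}(W\,\mathrm d\Delta)=2\operatorname{tr}(\mathrm dG^T\,WG),
$$

we get $WG=0$, and so $W\Delta=0$. By Lemma 3.2, one of the three cases above occurs, and the coordinates lie on a wall.

Points of a chamber correspond to simple spectra. By the implicit function theorem, every point of $\mathcal S$ in a chamber $\Gamma$ is thus interior to $\mathcal S$. So $\mathcal S\cap\Gamma$ is open and closed in the convex set $\Omega\cap\Gamma$, and it is either empty or all of it. As $\Omega$ is relatively open in $\mathcal O$ and $\mathcal S$ is closed in $\Omega$, this gives $\mathcal U\cap\Omega\subset\mathcal S$.

For the converse it suffices to show that interior points are dense in $\mathcal S$. Fix $0\ne u\in\mathrm{Ker}(B^T)$, and consider three polynomials in the entries of $A$: the discriminant of the characteristic polynomial of $\mathcal A$, the determinant of $q(\mathcal A)$, and $\det[u,Au,\dots,A^{n-1}u]$. None vanishes identically. For the first two, a suitable diagonal $A$ shows this, and for the third any $A$ having $u$ as a cyclic vector does.

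Every matrix in $\mathcal C_o$ can therefore be approximated by one with $\Delta\succ0$ at which all three are nonzero. For such a matrix, $A$ has no eigenvector in $\mathrm{Im}(B)$. If the differential were not onto, Lemma 3.2 and $\Delta\succ0$ would give $n'\le m'$. This is case 2, which is impossible. The coordinates of this matrix are thus interior to $\mathcal S$. ∎

### 3.3. Analyzing a linear model

Let $\mathcal L\subset\mathcal O$ be the set of spectra $(x,y,z)$ of symmetric matrices $X,Y,Z$, of orders $m$, $m+e$, and $d$, such that

$$
X=Y_{11}+CC^T\quad\text{and}\quad Z\succeq C^TC\quad\text{for some }C\in\mathbb R^{m\times d}.\tag{3.2}
$$

Here $Y_{11}$ is the leading $m\times m$ block of $Y$. The matrix $C$ models the interaction between the blocks. It separates the two outer groups through $CC^T$, and it lifts the small group through $C^TC$.

The model describes to first order the matrices whose three groups are tightly clustered. Since $\mathcal U$ is a cone invariant under translation by $\mathbf 1$, this first-order information determines it (for the proof, see Appendix A).

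**Lemma 3.4.** *We have $\mathcal U=\mathcal L$.*

It remains to write $\mathcal L$ in terms of inequalities.

**Lemma 3.5.** *A point of $\mathcal O$ belongs to $\mathcal L$ if and only if it satisfies (2.3) and $x_i\ge y_{i+e}$ for $1\le i\le m$.*

*Proof.* Let $y'$ and $\tau$ be the spectra of $Y_{11}$ and $CC^T$. By (F3) and the monotonicity of eigenvalues, $p\in\mathcal L$ if and only if there are nonincreasing $y',\tau\in\mathbb R^m$ such that

$$
y_i\ge y'_i\ge y_{i+e},\qquad 0\le\tau_i\le z_i,\qquad (x,y',\tau)\text{ satisfies the conditions of (F1)}.
$$

This gives (2.3) and $x_i\ge y_i'\ge y_{i+e}$. It also shows that $\mathcal L$ is a nonempty convex polyhedral cone.

By Lemma 3.4, $\mathcal L$ is a union of closed chambers. It therefore has nonempty interior, and each of its facets lies in a wall. Let $p=(x,y,z)\in\mathcal O$ satisfy the stated inequalities. We check that it satisfies every facet inequality of $\mathcal L$.

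By (F2) there are $m\times m$ matrices $X\preceq\hat Y+\hat Z$ with spectra $x$, $(y_i)_{i\le m}$, and $(z_i)_{i\le m}$. Let $y^*$ be the spectrum of $\mathrm{diag}(X-\hat Z,-LI_e)$. For large $L$ we have $y^*\le y$ entrywise. Taking $CC^T=\hat Z$ shows that $p^*=(x,y^*,z)\in\mathcal L$.

A facet inequality of type (a) holds on all of $\mathcal O$.

The cone $\mathcal L$ is preserved when a positive constant is added to all entries of $z$. A facet inequality of type (c) must therefore read $\sum_{\mathcal K}x_i\le\sum_{\mathcal I}y_i+\sum_{\mathcal J}z_i$. It holds at $p^*$, and hence at $p$. In the same way, a facet inequality $x_i\le y_j$ passes from $p^*$ to $p$.

Finally, suppose that $x_i\ge y_j$ is a facet inequality. The cone $\mathcal L$ contains points with $y$ strictly decreasing and $x_l=y_{l+e}$ for all $l$. This forces $j\ge i+e$, and then $x_i\ge y_{i+e}\ge y_j$ at $p$. ∎

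### 3.4. Assembling the characterization

**Theorem 3.6.** *Let $1\le m<n$ and $\alpha,\rho\ge0$ with $\alpha\rho<1$. Consider a regular list (2.1) with coordinates (2.2).*

1. *It is the spectrum of a matrix in $\mathcal C$ if and only if (2.3) holds.*
2. *It is the spectrum of a matrix in $\mathcal C_o$ if and only if (2.3) and (2.4) hold.*

*For either class, a nonregular list (2.1) is a spectrum if and only if it is a limit of regular spectra of that class.*

*Proof.* In part 2, both sides imply $d\le k$, since (2.4) gives $\lambda_{k+1}\ge1/|\nu_1|>r$. We have $x_i=\phi(1/|\nu_i|)$ and $y_{i+e}=\phi(\lambda_{k+i})$, and $\phi$ decreases on $(r,\infty)$. So (2.4) is equivalent to $x_i\ge y_{i+e}$, and part 2 follows from Lemmas 3.3–3.5. Part 1 is deduced from part 2 in Appendix B.

A number $t\ne0$ is an eigenvalue of $\mathcal A$ exactly when $A+BB^T/t-tI$ is singular. Replacing $A$ by $A+\epsilon I$ therefore gives a regular spectrum for all but finitely many $\epsilon>0$.

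Conversely, matrices of the class whose spectra converge to a list (2.1) have a convergent subsequence. Only the rank of the limiting $B$ needs checking. By (1.3), the limit is positive semidefinite on $\mathrm{Ker}(B^T)\times\mathbb R^m$, so it has at most $\operatorname{rank}B$ negative eigenvalues. Hence $\operatorname{rank}B=m$. ∎

## 4. Optimal lower bounds and perspectives

Although (2.3) is a large system, the best bounds that it places on the bottom of the positive spectrum have a closed form. We write $t_+=\max(t,0)$.

**Theorem 4.1.** *Let $\mathcal A\in\mathcal C$ have a regular spectrum with $d\ge1$. Then*

$$
\sum_{i=1}^{\ell}\big(\phi(\lambda_i)-\phi(\alpha)\big)\ \ge\ \sum_{i=1}^{m-d+\ell}(x_{i+d-\ell}-y_i)_+,\qquad 1\le\ell\le d,\tag{4.1}
$$

*where an empty sum is zero. In particular,*

$$
\lambda_1\ge\frac{rM-1}{r+M},\qquad M=\frac{1+r\alpha}{r-\alpha}\prod_{\substack{1\le j\le m\\ |\nu_j|\lambda_{j+1}>1}}\frac{(r-\nu_j)(\lambda_{j+1}-r)}{(1+r\nu_j)(1+r\lambda_{j+1})}.\tag{4.2}
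$$

*There is a matrix in $\mathcal C$, with the same negative eigenvalues and the same eigenvalues above $r$, for which all these inequalities are equalities. It can be taken in $\mathcal C_o$ if $\mathcal A\in\mathcal C_o$.*

*Proof.* By Theorem 3.6 and (F2), there are $m\times m$ matrices $X\preceq Y+Z$ whose spectra are the first $m$ entries of $x,y,z$. We may assume $d-\ell<m$. Split $Z=Z'+Z''$, where $Z'$ carries the $d-\ell$ largest eigenvalues. Let $\tilde y$ be the spectrum of $Y+Z''$. Weyl's inequalities give $\tilde y_i\ge x_{i+d-\ell}$ and $\tilde y_i\ge y_i$. The right-hand side of (4.1) is thus at most

$$
\sum_i(\tilde y_i-y_i)=\operatorname{tr}Z''\le\sum_{j>d-\ell}z_j,
$$

which is the left-hand side.

For $\ell=1$, put $j=i+d-1$. The term $x_j-\phi(\lambda_{j+1})$ is positive exactly when $|\nu_j|\lambda_{j+1}>1$, and this condition forces $j\ge d$. Hence (4.1) reads $\phi(\lambda_1)\ge\log M$, which is (4.2).

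To attain equality, put $y_i'=\min(x_i,y_i)$ for $i\le m$, and define

$$
N(s)=\#\{i\le m:\ y_i'<s\le x_i\}.
$$

The indices counted by $N(s)$ are consecutive. So $(N(s)-j)_+$ is the number of $i\le m-j$ with $y_i<s\le x_{i+j}$, and

$$
\int_{\mathbb R}(N(s)-j)_+\,\mathrm ds=\sum_{i=1}^{m-j}(x_{i+j}-y_i)_+ .\tag{4.3}
$$

Since $\operatorname{rank}Z\le d$, we have $x_{i+d}\le y_i$, and therefore $N\le d$. Let $z_j^*$ be the length of the set $\{N\ge j\}$. By (4.3), the nonincreasing sequence $z_1^*,\dots,z_d^*$ gives equality in (4.1) for every $\ell$.

It remains to show that $(x,y,z^*)$ satisfies (2.3). The jump of $N$ at $s$ is the multiplicity of $s$ in $y'$ minus its multiplicity in $x$. Remove the entries common to the multisets $x$ and $y'$. The remaining entries of $y'$ and of $x$ are then, respectively, the left and right endpoints of the components of the sets $\{N\ge j\}$, $j\ge1$.

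For each $j$ these endpoints interlace. By (F4), they are the spectra of two matrices whose difference is positive semidefinite of rank one, with trace $z_j^*$. Take the direct sum over $j$ and append the common entries to both matrices. This gives two $m\times m$ matrices with spectra $x$ and $y'$ whose difference has spectrum $(z_j^*)_{j\le m}$. By (F1) and $y'\le y$, (2.3) holds. Condition (2.4) involves only eigenvalues that have not changed, so Theorem 3.6 concludes the proof. ∎

Each factor in the product (4.2) exceeds one. The bound is therefore strictly larger than $\alpha$ as soon as $|\nu_j|\lambda_{j+1}>1$ for some $j$. With the parameters of Lemma 2.1, it is then strictly larger than (1.2). If there is no such $j$, the theorem shows that the outer eigenvalues permit no improvement on $\alpha$ within the class.

At the other extreme, let $n=m+1$, $B^TB=I$, $\rho=0$, and $\alpha=\lambda_{\min}(A)\ge0$. For a regular spectrum, Lemma 3.1 and (2.4) show that (4.2) is an equality. In this case it accounts for the whole gap between $\lambda_1$ and the bound of Rusten and Winther.

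The matrices we construct satisfy $A\preceq\lambda_nI$. Lists within the intervals of [14], where $\lambda_n\le(1+\sqrt5)/2$, are thus realized with $\lambda_{\max}(A)<1.62$ whenever they satisfy our conditions. We have not determined the set of spectra when $\|A\|=1$ is imposed exactly, or when the cosines themselves are prescribed. For those classes, (2.3) and (2.4) are necessary for every valid choice of $(\alpha,\rho)$ for which the spectrum is regular.

## Appendix A. Proof of Lemma 3.4

Fix $w>r$, and define

$$
\beta=w-\frac1w,\quad\delta=\beta-\alpha+\rho,\quad\eta=(w-\alpha)\Big(\alpha+\frac1w\Big),\quad\kappa=r+\frac1r,\quad h=\frac w{1+w^2}.
$$

The numbers $\delta,\eta,\kappa,h$ are positive. Direct computation gives

$$
\phi'=-\frac\kappa q,\qquad q(w)=w\delta,\qquad q(-1/w)=-\frac\delta w,\qquad -q(\alpha)=1-\alpha\rho=\eta-\alpha\delta,\tag{A.1}
$$

$$
\frac h{w-\alpha}+\frac h{\alpha+1/w}=\frac1\eta.\tag{A.2}
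$$

**The inclusion $\mathcal L\subset\mathcal U$.** With blocks of sizes $m,e,d$, and with $D\succ0$, consider the symmetric matrix

$$
A(t)=\begin{bmatrix}\beta I+tG_{11}&tG_{12}&\sqrt t\,F\\ tG_{12}^T&wI+tG_{22}&0\\ \sqrt t\,F^T&0&\alpha I+t(F^TF/\delta+D)\end{bmatrix}.
$$

Divide the last block row and column of the corresponding $\Delta(t)$ by $\sqrt t$. As $t\downarrow0$, the result tends to

$$
\begin{bmatrix}\delta I&0&F\\0&(w-\alpha)I&0\\F^T&0&F^TF/\delta+D\end{bmatrix}\succ0 .
$$

So $\mathcal A(t)\in\mathcal C_o$ for small $t>0$.

Write $\mathcal A(t)=M_0+\sqrt tM_1+tM_2$. The matrix $\begin{bmatrix}\beta&1\\1&0\end{bmatrix}$ has eigenvalues $w$ and $-1/w$, with unit eigenvectors $(\sqrt{hw},\sqrt{h/w})$ and $(\sqrt{h/w},-\sqrt{hw})$. Hence $M_0$ has eigenvalues $-1/w,\alpha,w$ with multiplicities $m,d,m+e$. The compression of $M_1$ to each eigenspace vanishes.

By second-order perturbation theory [9, Chapter II], the eigenvalues of $\mathcal A(t)$ near an eigenvalue $\theta$ of $M_0$ are $\theta+t\xi_i+o(t)$. Here the $\xi_i$ are the eigenvalues of the compression $H_\theta$ of $M_2+M_1(\theta I-M_0)^\dagger M_1$ to the eigenspace of $\theta$. These compressions are

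$$
H_{-1/w}=\frac hw\Big(G_{11}-\frac{FF^T}{\alpha+1/w}\Big),\qquad H_\alpha=D+\Big(\frac1\delta-\frac\alpha\eta\Big)F^TF,
$$

$$
H_w=\begin{bmatrix}hw\big(G_{11}+\frac{FF^T}{w-\alpha}\big)&\sqrt{hw}\,G_{12}\\ \sqrt{hw}\,G_{12}^T&G_{22}\end{bmatrix}.
$$

The coordinates of $\mathcal A(t)$ are therefore $\phi(w)\mathbf 1+tp+o(t)$, where $p$ consists of the spectra of

$$
X=-\phi'(-1/w)H_{-1/w},\qquad Y=\phi'(w)H_w,\qquad Z=\phi'(\alpha)H_\alpha.
$$

Put $C=\sqrt{\kappa/(\delta\eta)}\,F$. Then (A.1) and (A.2) give

$$
X=Y_{11}+CC^T,\qquad Z=C^TC+\frac{\kappa}{1-\alpha\rho}D.
$$

Every solution of (3.2) with $Z\succ C^TC$ arises in this way from some $F$, $G_{ij}$, and $D$.

Now $\mathcal S\subset\mathcal U$, and $\mathcal U$ is closed and invariant under positive scaling and under translation by multiples of $\mathbf 1$. Hence $p\in\mathcal U$. Replacing $Z$ by $Z+\epsilon I$ and letting $\epsilon\downarrow0$ covers the other points of $\mathcal L$.

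**The inclusion $\mathcal U\subset\mathcal L$.** For $\mathcal A\in\mathcal C_o$, let $\langle f\rangle$ denote the trailing $m\times m$ block of $f(\mathcal A)$. Then

$$
\langle1\rangle=I,\qquad\langle\theta\rangle=0,\qquad\langle\theta^2\rangle=I.\tag{A.3}
$$

If $\alpha$ is not an eigenvalue of $\mathcal A$, we also have

$$
\Big\langle\frac{q(\theta)}{\theta-\alpha}\Big\rangle\succeq0.\tag{A.4}
$$

To see this, note that $q(\theta)/(\theta-\alpha)=\theta+\rho-(1-\alpha\rho)/(\theta-\alpha)$. Given $v$, solve $(\mathcal A-\alpha I)(u,v')=(0,v)$, and set $s=B^Tu$ and $\xi=\rho s-v'$. Then $\Delta u=B\xi$, so $s^T\xi=u^T\Delta u\ge0$. Also $v=s-\alpha v'=(1-\alpha\rho)s+\alpha\xi$. The quadratic form of (A.4) at $v$ is thus

$$
v^T\big(\rho v-(1-\alpha\rho)v'\big)=v^T\xi=(1-\alpha\rho)s^T\xi+\alpha\|\xi\|^2\ge0 .
$$

The set $\mathcal L$ is closed by compactness, so it suffices to treat a point $p=(x,y,z)$ of a chamber contained in $\mathcal U$. The entries of $z$ are then positive. By Lemma 3.3, for small $t>0$ some matrix of $\mathcal C_o$ has coordinates $\phi(w)\mathbf 1+tp$. Write $D_x=\mathrm{diag}(x)$, and similarly for $y$ and $z$. By (A.1), the three groups of eigenvalues form diagonal matrices that are given, up to $O(t^2)$, by

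$$
\Theta_-=-\frac1wI-\frac{t\delta}{\kappa w}D_x,\qquad\Theta_0=\alpha I+\frac{t(1-\alpha\rho)}\kappa D_z,\qquad\Theta_+=wI-\frac{t\delta w}\kappa D_y .
$$

Let the rows of $V_-,V_0,V_+$ be the last $m$ components of corresponding orthonormal eigenvectors. Then

$$
\langle f\rangle=V_-^Tf(\Theta_-)V_-+V_0^Tf(\Theta_0)V_0+V_+^Tf(\Theta_+)V_+ .
$$

By (A.3), $\langle(\theta-w)(\theta+1/w)\rangle=0$. This reads

$$
V_0^T\big(\eta I+O(t)\big)V_0=\frac{t\delta}\kappa\Big(\frac1{hw}V_-^TD_xV_--\frac whV_+^TD_yV_+\Big)+O(t^2).\tag{A.5}
$$

Hence $V_0=O(\sqrt t)$. Along a sequence $t\downarrow0$ we may therefore assume that

$$
V_-\to\sqrt{hw}\,U_-,\qquad V_+\to\sqrt{h/w}\,U_+,\qquad V_0/\sqrt t\to\sqrt{\delta/(\kappa\eta)}\,C^T
$$

for some matrices $U_-,U_+,C$. The first two relations in (A.3) give $U_-^TU_-=U_+^TU_+=I_m$. Dividing (A.5) by $t$ and passing to the limit gives

$$
U_-^TD_xU_-=U_+^TD_yU_++CC^T.
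$$

By (A.1) and (A.2), the left-hand side of (A.4) tends to $(\delta/\eta)(I-CD_z^{-1}C^T)$. Thus $D_z\succeq C^TC$. Completing $U_+$ to an orthogonal matrix yields (3.2), so $p\in\mathcal L$. ∎

## Appendix B. Proof of Theorem 3.6, part 1

**Necessity.** Let $\mathcal A\in\mathcal C$ have a regular spectrum. For $\epsilon>0$ put

$$
\tilde A=\begin{bmatrix}A+\epsilon I&0\\0&LI_m\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B\\(I-B^TB)^{1/2}\end{bmatrix}.
$$

Then $\tilde B^T\tilde B=I$. The matrix $\tilde A+\rho\tilde B\tilde B^T-\alpha I$ has leading block at least $\epsilon I$, trailing block at least $(L-\alpha)I$, and off-diagonal block independent of $L$. So (1.3) holds for large $L$.

As $L\to\infty$, exactly $m$ eigenvalues of the enlarged saddle point matrix tend to $+\infty$. The others tend to the eigenvalues of (1.1) with $A+\epsilon I$ in place of $A$. For small $\epsilon$ and large $L$ the spectrum is therefore regular, with the same $d$, and part 2 gives (2.3) for it. Let $L\to\infty$ and then $\epsilon\to0$. Since $\phi(t)\to\log r$ as $t\to\infty$, we obtain (2.3) for $\mathcal A$.

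**Sufficiency.** Let $\Theta$ be the diagonal matrix of a regular list satisfying (2.3), and append $m$ copies of a large number $L$ to the list. No $y_i$ decreases, so (2.3) still holds. For the enlarged list, (2.4) reads $|\nu_i|L\ge1$, which is true for large $L$.

By part 2, $\mathrm{diag}(\Theta,LI_m)$ is orthogonally similar to a matrix in $\mathcal C_o$ with block sizes $n+m$ and $m$. Partition the last $m$ columns of the similarity conformally into $V_L$ and $W_L$. Then

$$
V_L^TV_L+W_L^TW_L=I,\qquad V_L^T\Theta V_L+LW_L^TW_L=0,\qquad V_L^T\Theta^2V_L+L^2W_L^TW_L=I.
$$

Applying (1.3) to vectors $(u,0)$ orthogonal to these columns gives

$$
u^T(\Theta-\alpha I)u+\rho\|V_L^T\Theta u\|^2\ge0\quad\text{whenever }V_L^Tu=0.\tag{B.1}
$$

The third relation gives $\|W_L\|\le1/L$. Along a subsequence, $V_L$ therefore tends to a matrix $V$ with $V^TV=I$, $V^T\Theta V=0$, and $\|\Theta V\|\le1$. The projector onto $\mathrm{Ker}(V_L^T)$ converges to the projector onto $\mathrm{Ker}(V^T)$, so (B.1) holds for $V$.

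Complete $V$ to an orthogonal matrix $[U\ \ V]$, and set $A=U^T\Theta U$ and $B=U^T\Theta V$. The matrix (1.1) then has the prescribed spectrum, $\|B\|\le1$, and (1.3) holds. As in the proof of Theorem 3.6, the $m$ negative eigenvalues force $\operatorname{rank}B=m$. ∎
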